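Claude

*Autonomous unpublished manuscript*

Article

# How Much Protection, and When? A Break-Even Law for Robust Capacity Planning with Separable Costs under Any Fixed Commitment Calendar

**Abstract**

A carrier facing budgeted demand uncertainty must decide how much protective capacity to contract. Karbassi Yazdi, Durán and Derpich recently showed that, when the whole year is contracted at once and a plateau condition holds, their relaxed compact model switches from low to high protection at a budget $\Gamma^*$. This study removes the plateau condition and extends the theorem to any fixed calendar of $J$ commitment dates. For continuous decisions, separable jointly convex costs and integer budgets, the multistage min–max problem is solved exactly by a sort-and-average recursion. In the truck model, the threshold becomes an explicit random variable $G$ with mean $\Gamma^*$, whose law depends only on the monthly critical ratios and the calendar. For identical months, the optimal initial protection level is the distribution function of $G$. For heterogeneous months, $G$ gives bounds that recover the published ones when $J=1$. With integer trips, these bounds hold up to a number of trips independent of demand volume. For real budgets and continuous capacity, some optimal plan always varies continuously with the budget, so the published jump is a feature of the compact model. Such a plan is given explicitly for identical months or zero reserve. Finally, for integers $\Gamma\ge1$ and $J\ge2$, the largest share of the robustness premium that $J$ dates can save is of exact order $\Gamma^{-1}\sqrt{n\min\{n,\ln(e\Gamma/n)\}}$, where $n=\min\{J-1,\Gamma\}$.

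**Keywords:** robust optimisation; budgeted uncertainty; capacity planning; break-even budget; adjustable decisions; prophet inequalities

**MSC:** 90C17; 90C39; 90B06

## 1. Introduction

Freight capacity is contracted before demand is known. Under budgeted uncertainty, the planner limits the total normalised demand deviation to $\Gamma$ and minimises worst-case cost. The practical question is how large $\Gamma$ must be before extra capacity is worth buying.

Karbassi Yazdi et al. [1] answered this question for the continuous relaxation of a compact truck-capacity model, called M1. Their Proposition 1 places the switch at $\Gamma^*=\sum_t k_t/\kappa_t$, the sum of the monthly newsvendor ratios. The threshold does not depend on the size of the demand deviations.

That theorem has four restrictions. All months are contracted on one date. A plateau condition limits how much the months may differ. Trips are continuous. Finally, M1 is only an upper bound on the min–max problem at fractional budgets, and $\Gamma^*$ is normally fractional. Three research questions follow.

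**RQ1:** What replaces $\Gamma^*$ when capacity is contracted on several dates and no plateau condition is imposed?

**RQ2:** What remains of the threshold under the true min–max objective at fractional budgets, and under integer trips?

**RQ3:** How much can a given number of commitment dates save?

First, the multistage problem is solved exactly for continuous decisions, separable jointly convex costs and integer budgets (Proposition 1). For the truck model this gives the main result, a break-even law governed by a random threshold $G$ with mean $\Gamma^*$ (Proposition 2). The theorem of [1] follows from the one-date case, in which $G$ is constant.

Second, the true continuous problem is shown to have an optimal plan that is continuous in $\Gamma$ (Proposition 3). The break-even bounds are also carried over to integer trips with an explicit error (Proposition 4).

Third, for integer budgets, the largest relative saving from $J$ dates is determined up to absolute constants, and exactly when $J$ is unrestricted (Proposition 5).

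Section 2 reviews related work, and Section 3 gives the model and the propositions. Section 4 evaluates the formulas, Section 5 discusses them, and Section 6 concludes. All proofs are in Appendix A.

## 2. Literature Review

### 2.1. Static Planning under Budgeted Uncertainty

Budgeted uncertainty and its dualisation are due to Bertsimas and Sim [2]. Ardestani-Jaafari and Delage [3] obtain an exact linear programme for the robust multi-item newsvendor with an integer budget. The closest work is [1], which reduces M1 to a convex problem in one dual price. That reduction is the starting point here. For one commitment date and the truck model, the price characterisation in Proposition 1 can be read from Equation (A4) of [1].

### 2.2. Sequential Decisions against a Budget

Adjustable robust optimisation was introduced in [4], and [1] lists its use as future work. General multistage models are usually approximated by decision rules [5]. Mannor et al. [6] add the remaining budget to the state of a dynamic programme and treat fractional deviations by discretisation. Limits on the number of revisions have been studied in stochastic programming [7,8].

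The appearance of probabilities in worst-case strategies is a known idea. It underlies binomial hedging [9] and the random-playout strategies of Abernethy and Warmuth [10] for repeated games against budgeted adversaries. When every block is a single month, the recursion used below is the sequential-assignment recursion of Derman et al. [11].

### 2.3. Prophet Inequalities

In the $k$-unit selection problem, independent non-negative rewards with known laws arrive in a fixed order, and at most $k$ can be accepted irrevocably. The *ex-ante value* is the best expected reward when the limit $k$ need only hold in expectation. Improving on Alaei [12], Jiang et al. [13] determined the infimum $\gamma_k^*$, over all instances, of the ratio of the optimal online value to the ex-ante value. In particular, $\gamma_1^*=0.5$, $\gamma_2^*\approx0.6148$ and $\gamma_4^*\approx0.7120$.

Proposition 5(b) uses these constants. The upper bound in Proposition 5(a) adapts the barrier and time-reversal argument of Dinev and Weinberg [14].

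### 2.4. Comparison of Related Studies

**Table 1.** Position of this study.

| Ref. | Decision dates | Form of solution | Break-even result |
|---|---|---|---|
| [3] | One | Linear programme | – |
| [1] | One | One dual price for M1 | $\Gamma^*$, under a plateau condition |
| [6] | Every stage | Dynamic programme | – |
| [10] | Every round | Random playout | – |
| This study | Any fixed calendar | Sort-and-average recursion | Law of $G$, no plateau condition |

## 3. Methodology

### 3.1. Modelling Assumptions and Notation

Write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$, $|z|=\sum_t z_t$ and $Z_N(g)=\{z\in[0,1]^N:|z|\le g\}$.

The truck model is that of [1]. Demand in month $t=1,\dots,T$ is $d_t=\bar d_t+\hat d_tz_t$, with $z\in Z_T(\Gamma)$. Contracting $x_t$ trips gives capacity $C_t=\pi_tx_t$, which must be at least $L_t=(1+r)\bar d_t$. Peak demand is $U_t=\bar d_t+\hat d_t$. The monthly cost is

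$$c_{\rm fix}x_t+a_t\min(d_t,C_t)+b(d_t-C_t)^++h(C_t-d_t)^+=k_tC_t+(a_t-h)d_t+\kappa_t(d_t-C_t)^+,\tag{1}$$

where $k_t=c_{\rm fix}/\pi_t+h$ and $\kappa_t=b+h-a_t$. Put $p_t=k_t/\kappa_t$ and $\Gamma^*=\sum_tp_t$. Trips are continuous except in Proposition 4.

**A1—Critical ratios.** $0<k_t<\kappa_t$. This is condition (i) of [1].

**A2—Reserve.** $0\le r\bar d_t<\hat d_t$. This is condition (ii) of [1].

**A3—Costly demand.** $a_t\ge h$. The proof in [1] also uses this, when it takes all cost increments to be non-negative.

**A4—Commitment calendar.** The months are split into fixed consecutive blocks $B_1,\dots,B_J$. Capacities for a block are chosen at its start, after all earlier demand has been observed. Prices do not depend on the calendar. The setting of [1] is $J=1$.

The *protection level* of month $t$ is $y_t=(C_t-L_t)/(U_t-L_t)$. Define

$$\alpha_t=(a_t-h)\hat d_t,\quad w_t=\kappa_t(U_t-L_t),\quad \beta_t=\alpha_t+w_t,\quad \ell_t=\frac{r\bar d_t}{\hat d_t},\quad \tau_t(z)=\frac{(z-\ell_t)^+}{1-\ell_t}.$$

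Thus $\beta_t$ and $\alpha_t$ are the extra costs caused by peak demand with no protection and with full protection. Subtracting the optimal nominal cost $k_tL_t+(a_t-h)\bar d_t$ from (1) leaves

$$F_t(z,y)=\alpha_tz+w_t\big[p_ty+(\tau_t(z)-y)^+\big].\tag{2}$$

Levels above one only add cost, so continuous plans are restricted to $y\in[0,1]$.

More generally, a *convex instance* has non-empty compact convex decision sets $Y_t$ and continuous, jointly convex costs $F_t$ on $[0,1]\times Y_t$, normalised by $\min_yF_t(0,y)=0$. This allows, for example, several vehicle types or tiered convex shortage penalties.

### 3.2. The Multistage Robust Model and Its Solution

Let $g$ denote the budget not yet used. With $V_{J+1}=0$, the min–max problem is

$$\Phi_j(y,g)=\max_{z\in Z_{|B_j|}(g)}\Big\{\sum_{t\in B_j}F_t(z_t,y_t)+V_{j+1}(g-|z|)\Big\},\qquad V_j(g)=\min_y\Phi_j(y,g).\tag{3}$$

A block plan is *optimal* at budget $g$ if it minimises $\Phi_j(\cdot,g)$. The *robustness premium* $V_1(\Gamma)$ is the optimal worst-case cost minus the optimal nominal cost. The adversary may use fractional deviations even when $\Gamma$ is an integer.

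For an integer $m\ge0$ and $\theta\in[0,1]$, define the *compact objective*

$$\Lambda_j(y,m+\theta)=(1-\theta)\Phi_j(y,m)+\theta\,\Phi_j(y,m+1).$$

It equals the true objective at integer budgets. For $J=1$ it is, up to a constant, the objective of M1 at every real budget.

For $\lambda\ge0$, let

$$\psi_t(\lambda)=\min_{y\in Y_t}\max\{F_t(0,y),\,F_t(1,y)-\lambda\}.\tag{4}$$

This function is convex, non-increasing, 1-Lipschitz and zero for large $\lambda$. Hence $\psi_t(\lambda)=\int(\xi-\lambda)^+\,d\nu_t(\xi)$, where $\nu_t$ is the probability law on $[0,\infty)$ with $\nu_t((\lambda,\infty))=-\psi_t'(\lambda+)$.

In the truck model, the function minimised in (4) is $p_tw_ty+(\beta_t-\lambda-w_ty)^+$. Its unique minimiser and the resulting law are

$$y_t^*(\lambda)=\operatorname{clip}\Big(\frac{\beta_t-\lambda}{w_t}\Big),\qquad \nu_t=p_t\delta_{\beta_t}+(1-p_t)\delta_{\alpha_t},\tag{5}$$

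where $\delta_x$ is a unit mass at $x$.

Let $T_j=|B_j|+\dots+|B_J|$ and $T_{J+1}=0$. For $j=J,\dots,1$, define

$$M_j=\sum_{t\in B_j}\nu_t+\sum_{i=1}^{T_{j+1}}\delta_{v_i^{j+1}},\quad Q_j(s)=\min\{\lambda\ge0:M_j((\lambda,\infty))\le s\},\quad v_i^j=\int_{i-1}^iQ_j(s)\,ds.\tag{6}$$

In words, the mass of $M_j$ is sorted by decreasing value and averaged over unit intervals. The sequence $v^j$ is non-increasing and vanishes for $i>T_j$. In the truck model, (6) needs $J$ sorts of at most $2T$ numbers. Finally, put

$$\zeta_i(g)=\operatorname{clip}(g-i+1),\qquad W_j(g)=\sum_iv_i^j\zeta_i(g),\qquad W_{J+1}=0,\qquad Q_j(0-)=\infty.$$

**Proposition 1 (Exact solution).** *For every convex instance, calendar and block $j$:*

*(a) $V_j(g)=W_j(g)$ for every integer $g\ge0$.*

*(b) For every real $g\ge0$, a plan $y$ minimises $\Lambda_j(\cdot,g)$ if and only if there is a finite $\lambda\in[Q_j(g),Q_j(g-)]$ at which every $y_t$ attains the minimum in (4).*

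*(c) Let $y^m$ denote an optimal block plan at integer budget $m$. The policy that uses $(1-\theta)y^m+\theta y^{m+1}$ whenever the remaining budget is $m+\theta$ costs at most $W_j(g)$ from block $j$ onwards, for every real starting budget $g$. It is therefore optimal when $g$ is an integer.*

### 3.3. The Break-Even Law

The *random rounding* of $x\ge0$ is the variable with values in $\{\lfloor x\rfloor,\lceil x\rceil\}$ and mean $x$. Let $\Gamma_j^*=\sum_{t\in B_j}p_t$, and let $N_1,\dots,N_J$ be independent random roundings of $\Gamma_1^*,\dots,\Gamma_J^*$. The *random break-even budget* is

$$G=\Gamma_1^*+N_2+\dots+N_J.\tag{7}$$

Its law depends only on the ratios $p_t$ and the calendar, and

$$\mathbb E G=\Gamma^*,\qquad \operatorname{Var}G\le\min\{(J-1)/4,\ \Gamma^*\}.\tag{8}$$

Let $\underline\alpha,\overline\alpha,\underline\beta,\overline\beta$ be the minima and maxima of $\alpha_t$ and $\beta_t$ over all months. For real $g$, set

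$$\lambda^-(g)=\underline\alpha+(\underline\beta-\underline\alpha)\,\mathbb P(G>g),\qquad \lambda^+(g)=\overline\alpha+(\overline\beta-\overline\alpha)\,\mathbb P(G\ge g).$$

**Proposition 2 (Break-even law).** *Consider the continuous truck model under A1–A4, with real $\Gamma\ge0$. The minimisers of $\Lambda_1(\cdot,\Gamma)$, which for integer $\Gamma$ are exactly the optimal first-block plans, have the following properties.*

*(a) Every minimiser satisfies*

$$y_t^*\big(\lambda^+(\Gamma)\big)\le y_t\le y_t^*\big(\lambda^-(\Gamma)\big),\qquad t\in B_1.\tag{9}$$

*(b) Suppose that $\alpha_t=\alpha$ and $\beta_t=\beta$ for all $t$, as holds for identical months. Then the minimisers are exactly the plans with a common protection level $y$ such that*

$$\mathbb P(G<\Gamma)\le y\le\mathbb P(G\le\Gamma).\tag{10}$$

*In particular, both bounds in (9) are attained. For integer $\Gamma\le T$,*

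$$V_1(\Gamma)=\alpha\Gamma+(\beta-\alpha)\,\mathbb E\min\{\Gamma,\,N_1+\dots+N_J\}.\tag{11}$$

Later blocks are covered by applying the proposition to the remaining calendar and budget.

When $J=1$, $G$ equals $\Gamma^*$. Then (9) gives $y_t\le y_t^*(\underline\beta)$ for $\Gamma<\Gamma^*$ and $y_t\ge y_t^*(\overline\alpha)$ for $\Gamma>\Gamma^*$. In the notation of [1], $\underline\beta=\lambda_{hi}$ and $\overline\alpha=\lambda_{lo}$. These are parts (a) and (b) of Proposition 1 in [1], and (10) gives its part (c). The plateau condition $\lambda_{lo}<\lambda_{hi}$ is not needed for either bound. Its only role is to make the two bounds force a jump.

### 3.4. Fractional Budgets and Integer Trips

The next result concerns the true objective $\Phi_1$. Its part (b) assumes that $\ell_t$ is the same in all months. This holds in the calibration of [1], where $\hat d_t$ is proportional to $\bar d_t$.

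**Proposition 3 (Real budgets).** *Consider the continuous truck model under A1–A4.*

*(a) There is an optimal first-block plan that is continuous and piecewise linear in $\Gamma\in[0,T]$.*

*(b) Suppose that $\ell_t=\ell$ for all $t$, and write $\tau=\tau_t$. Let $\Gamma=m+\theta\le T$, with $m$ a non-negative integer and $0\le\theta<1$. Put $\vartheta=\tau(\theta)$ and $y=(1-\vartheta)y^m+\vartheta y^{m+1}$. Then*

$$W_1(m+\vartheta)+\underline\alpha(\theta-\vartheta)\le V_1(\Gamma)\le\Phi_1(y,\Gamma)\le W_1(m+\vartheta)+\overline\alpha(\theta-\vartheta).\tag{12}$$

*Thus $y$ is within $(\overline\alpha-\underline\alpha)\ell$ of the optimal cost. It is exactly optimal if $r=0$ or if all $\alpha_t$ are equal.*

*(c) If $J=1$, the months are identical and $\Gamma^*$ is not an integer, an optimal capacity for every $\Gamma\in[0,T]$ is*

$$C=\max\big\{L,\ \bar d+\hat d\,\operatorname{clip}(\Gamma-\lfloor\Gamma^*\rfloor)\big\}.\tag{13}$$

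*For $\lfloor\Gamma^*\rfloor+\ell<\Gamma<\lceil\Gamma^*\rceil$, neither $C=L$ nor $C=U$ is optimal.*

For integer trips, let $\varepsilon=\sum_tk_t\pi_t$ be the cost of one idle trip in every month.

**Proposition 4 (Integer trips).** *Assume A1–A4, let $\Gamma\ge0$ be an integer, and require integer trips in all blocks. For every $s>0$, every optimal first-block plan satisfies*

$$y_t^*\big(\lambda^+(\Gamma-s)\big)-\frac{\varepsilon}{w_t\min\{s,1-p_t\}}\le y_t\le y_t^*\big(\lambda^-(\Gamma+s)\big)+\frac{\varepsilon}{w_t\min\{s,p_t\}}.\tag{14}$$

*For $J=1$, the same holds for the mixed-integer model M1 at every real $\Gamma\ge0$.*

Measured in trips, the errors are $\varepsilon/(\kappa_t\pi_t\min\{s,1-p_t\})$ and $\varepsilon/(\kappa_t\pi_t\min\{s,p_t\})$. Neither depends on demand volume.

### 3.5. The Value of Additional Commitment Dates

Let $V^{\rm st}(\Gamma)$ be the robustness premium of the same instance with a single block. Define $\sigma(\Gamma,J)$ as the supremum of $1-V_1(\Gamma)/V^{\rm st}(\Gamma)$ over all continuous truck instances satisfying A1–A4, of any horizon, with at most $J$ blocks.

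**Proposition 5 (Largest saving).** *Let $\Gamma\ge1$ and $J\ge2$ be integers. Put $n=\min\{J-1,\Gamma\}$ and $K=\sqrt{n\min\{n,\ln(e\Gamma/n)\}}$. Then:*

*(a) $K/(300\,\Gamma)\le\sigma(\Gamma,J)\le5K/\Gamma$.*

*(b) $\sup_J\sigma(\Gamma,J)=1-\gamma_\Gamma^*$.*

*Both upper bounds hold for every convex instance with $V^{\rm st}(\Gamma)>0$.*

## 4. Results

### 4.1. Protection under Different Calendars

Table 2 evaluates (10) and (11) for twelve identical months with $p_t=0.16$. This reproduces the value $\Gamma^*=1.92$ reported in [1]. The figures illustrate the formulas and are not corridor estimates.

**Table 2.** Optimal first-block protection level by budget, and normalised premium at $\Gamma=2$.

| Calendar | $G$ | $\Gamma=1$ | $\Gamma=2$ | $\Gamma=3$ | $\Gamma=4$ | $\frac{V_1(2)-2\alpha}{\beta-\alpha}$ |
|---|---|---|---|---|---|---|
| Annual | $1.92$ | 0 | 1 | 1 | 1 | 1.920 |
| Half-yearly | $0.96+\mathrm{Bin}(1,0.96)$ | 0.040 | 1 | 1 | 1 | 1.920 |
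| Quarterly | $0.48+\mathrm{Bin}(3,0.48)$ | 0.141 | 0.530 | 0.889 | 1 | 1.584 |
| Monthly | $0.16+\mathrm{Bin}(11,0.16)$ | 0.147 | 0.455 | 0.748 | 0.915 | 1.471 |

At $\Gamma=2$, annual contracting buys the whole protection layer. Quarterly or monthly contracting starts with about half of it.

### 4.2. The True Transition under Annual Contracting

The calibration in [1] gives $\ell\approx0.36$. With identical months, (13) raises capacity linearly from $L$ to $U$ as $\Gamma$ moves from about 1.36 to 2. At $\Gamma=1.9$, M1 selects no protection, whereas (13) selects about 84% of the layer and has a strictly lower worst-case cost.

## 5. Discussion and Managerial Implications

**The break-even budget is a mean.** The number $\Gamma^*$ is the mean of $G$ under every calendar. The calendar determines the spread around it, which is bounded in (8). For identical months and integer budgets, the whole protection curve is independent of the scale of demand uncertainty.

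**Fractional sweeps require the true objective.** A sweep of M1 can show a jump that the min–max problem does not require. Under the conditions of Proposition 3(b), two solutions at integer budgets give an optimal plan, or one with a known error, for all budgets between them.

**The possible saving has three regimes.** Up to constants, $\Gamma\sigma(\Gamma,J)$ grows linearly in $J-1$ until $J$ is about $\ln\Gamma$. It then grows like $\sqrt{J\ln(e\Gamma/J)}$, and it levels off at $\sqrt\Gamma$ once $J$ is about $\Gamma$. At $\Gamma=4$, no calendar saves more than about 28.8% of the robustness premium.

## 6. Conclusions, Limitations, and Future Research

### 6.1. Conclusions

The theorem of [1] is the one-date case of a break-even law that holds for every fixed calendar without a plateau condition. The law is exact for identical months, continuous capacity and integer budgets. It gives sharp bounds for heterogeneous months, and these extend to integer trips with an explicit error.

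### 6.2. Limitations

Costs are separable across months, so backlog is excluded, and late commitment carries no surcharge. The policies treat the budget as a hard limit, and no claim is made about performance outside the uncertainty set. For fractional budgets with a positive reserve and unequal $\alpha_t$ or $\ell_t$, no exact closed form is obtained. The constants in Proposition 5(a) have not been optimised.

### 6.3. Future Research

Natural extensions include adversarial capacity loss, rolling lead times, surcharges for late commitment and the optimal choice of calendar.

## Appendix A. Proofs of Propositions 1–5

**Proof of Proposition 1.** The proof is by backward induction. Assume that $V_{j+1}\le W_{j+1}$, with equality at integers. This is trivial for $j=J$.

*Step 1 (the future as additional months).* Since $v^{j+1}$ is non-negative and non-increasing, $W_{j+1}(g)=\max\{v^{j+1}\cdot u:u\in Z_{T_{j+1}}(g)\}$. Replacing $V_{j+1}$ by $W_{j+1}$ in (3) therefore gives

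$$\Phi_j(y,g)\le\widehat\Phi_j(y,g):=\max_{(z,u)\in Z_{T_j}(g)}\Big\{\sum_{t\in B_j}F_t(z_t,y_t)+v^{j+1}\cdot u\Big\}.$$

For integer $g$, the convex maximand attains its maximum at a binary vertex. There $g-|z|$ is an integer, so $v^{j+1}\cdot u\le V_{j+1}(g-|z|)$. Hence $\Phi_j=\widehat\Phi_j$ at integer budgets.

*Step 2 (dual form).* For integer $g$, Step 1 shows that $\Phi_j(y,g)-\sum_tF_t(0,y_t)$ is the sum of the $g$ largest of the numbers $(F_t(1,y_t)-F_t(0,y_t))^+$ and $v_i^{j+1}$, padded with zeros. The linear interpolation of this sum in $g$ is the value of a linear programme over $Z_{T_j}(g)$. By duality, for all real $g\ge0$,

$$\Lambda_j(y,g)=\min_{\lambda\ge0}\Big\{g\lambda+\sum_{t\in B_j}\max\{F_t(0,y_t),F_t(1,y_t)-\lambda\}+\sum_i(v_i^{j+1}-\lambda)^+\Big\}.\tag{A1}$$

Let $\chi_t(y_t,\lambda)\ge0$ be the excess of the $t$-th maximum over $\psi_t(\lambda)$. By (6),

$$\sum_{t\in B_j}\psi_t(\lambda)+\sum_i(v_i^{j+1}-\lambda)^+=\int(\xi-\lambda)^+dM_j(\xi)=\int_0^\infty(Q_j(s)-\lambda)^+ds.$$

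Using $\lambda+(Q_j-\lambda)^+=Q_j+(\lambda-Q_j)^+$ on $[0,g]$ gives

$$\Lambda_j(y,g)=\int_0^gQ_j+\min_{\lambda\ge0}\Big\{\int_0^g(\lambda-Q_j)^++\int_g^\infty(Q_j-\lambda)^++\sum_{t\in B_j}\chi_t(y_t,\lambda)\Big\}.\tag{A2}$$

The function $Q_j$ is non-increasing and right-continuous. The terms in braces therefore all vanish exactly when $Q_j(g)\le\lambda\le Q_j(g-)$ and each $y_t$ attains (4). Such a pair $(y,\lambda)$ exists. This proves (b) and shows that $\min_y\Lambda_j(y,g)=\int_0^gQ_j$, which gives (a).

*Step 3 (fractional remaining budgets).* Let $g=m+\theta$ with $0<\theta<1$. A vertex of $Z_{T_j}(g)$ has at most $m$ ones, at most one entry $\theta$, and zeros elsewhere. It is thus $(1-\theta)$ times a point of $Z_{T_j}(m)$ plus $\theta$ times a point of $Z_{T_j}(m+1)$. Joint convexity yields

$$\widehat\Phi_j\big((1-\theta)y^m+\theta y^{m+1},g\big)\le(1-\theta)V_j(m)+\theta V_j(m+1)=W_j(g).$$

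Hence $V_j\le W_j$, which completes the induction. The same inequality bounds the cost of the policy in block $j$ by $W_j(g)-W_{j+1}(g-|z|)$. Summing over blocks proves (c). □

**Proof of Proposition 2.** *Step 1 (common $\alpha$ and $\beta$).* Let $w=\beta-\alpha$, $S_j=N_j+\dots+N_J$ and $S_{J+1}=0$. The claim is that, for $0\le s<T_j$ and $1\le i\le T_j$,

$$Q_j(s)=\alpha+w\,\mathbb P(\Gamma_j^*+S_{j+1}>s),\qquad v_i^j=\alpha+w\,\mathbb P(S_j\ge i).\tag{A3}$$

Assume the second formula for $j+1$; it is vacuous when $j=J$. In decreasing order of value, $M_j$ consists of mass $\Gamma_j^*$ at $\beta$, then the unit masses at $v_1^{j+1},v_2^{j+1},\dots$, then mass $|B_j|-\Gamma_j^*$ at $\alpha$. Thus $Q_j=v_i^{j+1}$ on $[\Gamma_j^*+i-1,\Gamma_j^*+i)$ for $i\le T_{j+1}$. It equals $\beta$ before these intervals and $\alpha$ after them. This is the first formula.

For any $x\ge0$, the integral $\int_{i-1}^i\mathbf 1[x>s]\,ds=\zeta_i(x)$ is the probability that the random rounding of $x$ is at least $i$. Conditionally on the integer $S_{j+1}$, the random rounding of $\Gamma_j^*+S_{j+1}$ has the law of $N_j+S_{j+1}$. Integrating the first formula therefore gives the second.

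*Step 2 (comparison).* Keep the $p_t$ fixed. Raising any $\alpha_t$ or $\beta_t$ cannot lower the tail of $\nu_t$. By backward induction in (6), it cannot lower any $Q_j$ or $v^j$. Comparison with the common pairs $(\underline\alpha,\underline\beta)$ and $(\overline\alpha,\overline\beta)$ gives

$$Q_1(g)\ge\lambda^-(g)\quad(0\le g<T),\qquad Q_1(g-)\le\lambda^+(g)\quad(g>0).\tag{A4}$$

Since $0<G<T$, the remaining cases satisfy

$$y_t^*(\lambda^-(g))=1\quad(g\ge T),\qquad y_t^*(\lambda^+(g))=0\quad(g\le0).\tag{A5}$$

*Step 3 (conclusion).* By Proposition 1(b) and (5), the minimisers are the plans $y_t=y_t^*(\lambda)$ with $\lambda\in[Q_1(\Gamma),Q_1(\Gamma-)]$. As $y_t^*$ is non-increasing, (A4) and (A5) prove (a).

For common $\alpha$ and $\beta$ and $0<\Gamma<T$, substituting (A3) into (5) gives exactly the range (10). For $\Gamma=0$ and $\Gamma\ge T$, part (a) forces $y=0$ and $y=1$, respectively, in agreement with (10). Summing $v_i^1$ over $i\le\Gamma$ gives (11). □

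**Proof of Proposition 3.** *Step 1 (convexity between integers).* The claim is that, for every integer $m\ge0$, the function $(y,\theta)\mapsto\Phi_j(y,m+\theta)$ is polyhedral convex for $\theta\in[0,1]$. Partial minimisation then makes $V_j$ polyhedral convex on $[m,m+1]$. Assume the latter property for $V_{j+1}$.

Put $g=m+\theta$. Cover the feasible set in (3) by the pieces of the unit cube on which $g-i-1\le|z|\le g-i$, for $i=0,\dots,m$. The maximand is convex on each piece, so the maximum occurs at a vertex of a piece.

Such a vertex equals one on a set $I$ with $|I|\le m$, equals $\theta$ in at most one further month $t'$, and is zero elsewhere. All vectors of this form are feasible. Hence $\Phi_j(y,m+\theta)$ is the maximum of the finitely many functions

$$\begin{aligned}&\sum_{t\in I}F_t(1,y_t)+\sum_{t\in B_j\setminus I}F_t(0,y_t)+V_{j+1}(m-|I|+\theta),\\&\sum_{t\in I}F_t(1,y_t)+F_{t'}(\theta,y_{t'})+\sum_{t\in B_j\setminus(I\cup\{t'\})}F_t(0,y_t)+V_{j+1}(m-|I|).\end{aligned}\tag{A6}$$

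Each is polyhedral convex in $(y,\theta)$, which proves the claim.

Now choose an optimal plan at every integer and every breakpoint of $V_1$ in $[0,T]$, and interpolate linearly. Between consecutive chosen budgets, $V_1$ is affine and $\Phi_1$ is jointly convex. The interpolated plan is therefore optimal, which proves (a).

*Step 2 (upper bound in (12)).* For $\theta\le\ell$, $F_t(\theta,y)=F_t(0,y)+\alpha_t\theta$. Since $\overline\alpha\ge0$, backward induction in (A6) gives

$$\Phi_j(y,m+\theta)\le\Phi_j(y,m)+\overline\alpha\theta$$

for all $y$ and $m$. This proves the bound when $\theta\le\ell$, where $\vartheta=0$. When $\theta>\ell$, one has $\theta=(1-\vartheta)\ell+\vartheta$. Convexity between $(y^m,\ell)$ and $(y^{m+1},1)$ gives

$$\Phi_1(y,\Gamma)\le(1-\vartheta)\big(V_1(m)+\overline\alpha\ell\big)+\vartheta V_1(m+1)=W_1(m+\vartheta)+\overline\alpha(\theta-\vartheta).$$

*Step 3 (lower bound in (12)).* Let $R(v,z)=v\tau(z)+\underline\alpha(z-\tau(z))$. It suffices to prove by backward induction that

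$$V_j(g)\ge\sum_{i=1}^{T_j}R\big(v_i^j,\zeta_i(g)\big),\qquad0\le g\le T_j.\tag{A7}$$

This is trivial for $j=J+1$. Call the months of $B_j$ and the unit masses at the $v_i^{j+1}$ *items*. There are $T_j$ items, each of mass one. Lay their mass along $[0,T_j)$ by decreasing value, so that position $s$ carries the value $Q_j(s)$. Let $I_\iota$ be the set occupied by item $\iota$.

The lengths of the sets $I_\iota\cap[i-1,i)$ form a doubly stochastic matrix. By Birkhoff's theorem, they are the probabilities $\mathbb P(\omega(\iota)=i)$ of a random bijection $\omega$ from the items to $\{1,\dots,T_j\}$. Give item $\iota$ the deviation $\zeta_{\omega(\iota)}(g)$. Write $z$ for the deviations of the months and $u$ for those of the unit masses.

Then $|u|=g-|z|\le T_{j+1}$. As $u$ has at most one fractional entry, it is a rearrangement of $(\zeta_i(|u|))_{i\le T_{j+1}}$. The induction hypothesis and the rearrangement inequality give

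$$V_{j+1}(g-|z|)\ge\sum_{i=1}^{T_{j+1}}R(v_i^{j+1},u_i).$$

For a month $t$ and $s\in I_t$, write $Q_j(s)=\alpha_t+\epsilon(s)w_t$, where $\epsilon(s)\in\{0,1\}$ and $\int_{I_t}\epsilon=p_t$. For every $x\in[0,1]$, the inequalities $(\tau(x)-y_t)^+\ge\epsilon(s)(\tau(x)-y_t)$ and $x\ge\tau(x)$ imply

$$F_t(x,y_t)\ge R(Q_j(s),x)+w_t\big(p_t-\epsilon(s)\big)y_t.$$

Take $x=\zeta_{\lfloor s\rfloor+1}(g)$ and integrate over $I_t$. The left side becomes $\mathbb EF_t(z_t,y_t)$, and the last term vanishes. Since a maximum is at least an expectation, every plan $y$ satisfies

$$\Phi_j(y,g)\ge\int_0^{T_j}R\big(Q_j(s),\zeta_{\lfloor s\rfloor+1}(g)\big)\,ds=\sum_{i=1}^{T_j}R\big(v_i^j,\zeta_i(g)\big).$$

The equality holds because $R$ is affine in its first argument. This proves (A7) and (12). The rest of (b) follows from $0\le\theta-\vartheta\le\ell$.

*Step 4 (one block, identical months).* By (10), $y^m=0$ for $m<\Gamma^*$ and $y^m=1$ for $m>\Gamma^*$. Part (b) then gives (13).

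Let $m=\lfloor\Gamma^*\rfloor$, $f=\Gamma^*-m$ and $\Gamma=m+\theta$ with $\ell<\theta<1$. By (11) and (12), the optimal value is $\alpha\Gamma+w(m+f\vartheta)$. The plans $C=L$ and $C=U$ have worst-case values $\alpha\Gamma+w(m+\vartheta)$ and $\alpha\Gamma+w(m+f)$. Both are larger, because $f,\vartheta\in(0,1)$. □

**Proof of Proposition 4.** *Step 1 (near-optimality).* Rounding up the trips of an optimal continuous policy adds at most $\varepsilon$ on every demand path, by (1). Integer continuation values are at least the continuous ones. Hence an optimal integer first-block plan $y$ satisfies

$$\Lambda_1(y,\Gamma)\le\int_0^\Gamma Q_1+\varepsilon.$$

Rounding gives the same inequality for M1 at real $\Gamma$.

Extending $Y_t=[0,1]$ to the right so that it contains $y_t$ changes neither $\psi_t$ nor any $V_j$. So (A2) applies, and for some $\lambda\ge0$ the terms in its braces sum to at most $\varepsilon$. By (2),

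$$\chi_t(y_t,\lambda)=p_tw_t\big(y_t-y_t^*(\lambda)\big)^++(1-p_t)w_t\big(y_t^*(\lambda)-y_t\big)^+.$$

*Step 2 (the two bounds).* Put $\lambda'=\lambda^-(\Gamma+s)$. If $\Gamma+s<T$, then (A4) gives $Q_1\ge\lambda'$ on $[\Gamma,\Gamma+s]$. Since $y_t^*$ is non-increasing and $1/w_t$-Lipschitz,

$$\int_\Gamma^\infty(Q_1-\lambda)^+\ge s\,w_t\big(y_t^*(\lambda)-y_t^*(\lambda')\big)^+.$$

If $\Gamma+s\ge T$, the right side is zero by (A5), so the inequality still holds. Adding $\chi_t$ gives $\varepsilon\ge w_t\min\{s,p_t\}\,(y_t-y_t^*(\lambda'))$, which is the upper bound.

Likewise, with $\lambda''=\lambda^+(\Gamma-s)$, (A4) and (A5) give

$$\int_0^\Gamma(\lambda-Q_1)^+\ge s\,w_t\big(y_t^*(\lambda'')-y_t^*(\lambda)\big)^+.$$

Adding $\chi_t$ gives the lower bound. □

**Proof of Proposition 5.** *Step 1 (a one-block inequality).* For any convex instance, let

$$\phi_j(x)=\min_{\lambda\ge0}\Big\{x\lambda+\sum_{t\in B_j}\psi_t(\lambda)\Big\}.$$

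As in (A2), this is the total value of the top $x$ units of mass of $\sum_{t\in B_j}\nu_t$. It is concave, with $\phi_j(0)=0$. By Proposition 1, $V^{\rm st}(\Gamma)$ is the value of the top $\Gamma$ units of $\sum_{t=1}^T\nu_t$. Hence $V^{\rm st}(\Gamma)=\sum_j\phi_j(q_j)$ for some $q_j\ge0$ with $\sum_jq_j\le\Gamma$.

Let $g$ be an integer, let $0\le x\le g$, and let $X$ be the random rounding of $x$. Minimise (A1) over $y$ and split $g\lambda=x\lambda+(g-x)\lambda$. This gives

$$V_j(g)\ge\phi_j(x)+W_{j+1}(g-x)=\phi_j(x)+\mathbb EV_{j+1}(g-X).\tag{A8}$$

*Step 2 (a barrier rule).* Fix $0<H<\Gamma$ and put $q_j'=(1-H/\Gamma)q_j$. Let $X_j$ be independent random roundings of $q_j'$, and let $\eta_j=X_j-q_j'$. Start from $D_0=0$. If $D_{j-1}\le H$, call block $j$ *used* and set $D_j=D_{j-1}+\eta_j$. Otherwise set $D_j=D_{j-1}-q_j'$.

The number $g_j=\Gamma-\sum_{i<j}q_i'-D_{j-1}$ is an integer, since it equals $\Gamma$ minus the sum of $X_i$ over earlier used blocks. If block $j$ is used, then $g_j\ge q_j'$, and so $g_{j+1}\ge0$. Apply (A8) with $x=q_j'$ in used blocks and $x=0$ in the others. This gives

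$$V_1(\Gamma)\ge\sum_j\mathbb P(D_{j-1}\le H)\,\phi_j(q_j').$$

Concavity gives $\phi_j(q_j')\ge(1-H/\Gamma)\phi_j(q_j)$. Therefore

$$1-\frac{V_1(\Gamma)}{V^{\rm st}(\Gamma)}\le\frac H\Gamma+\max_j\mathbb P(D_{j-1}>H).\tag{A9}$$

When $H\ge\Gamma$, the left side is trivially at most $H/\Gamma$. Since $D_{j-1}\le j-1$, the choice $H=n$ bounds it by $n/\Gamma$.

*Step 3 (upper bound in (a)).* Take $H=2A+1$, where $A=\sqrt{n\ln(e\Gamma/n)}\ge1$. At all times $D_i\le H+1$ and $D_i-D_{i-1}\le\eta_i$. Thus, if $D_{j-1}>H$, the reversed walk with steps $\eta_{j-1},\dots,\eta_1$ stays above $-1$ and ends above $2A+1$.

Its steps are independent, centred and less than one in absolute value. Stop the walk when it leaves $(-1,A)$ or runs out of steps. The stopped value has mean zero and exceeds $-2$. So the walk exits upwards with probability at most $2/(A+2)$, and it is then below $A+1$.

It must then rise by more than $A$ in at most $J-1$ further steps. Each step lies in an interval of length one, so Hoeffding's inequality [15] bounds the conditional probability by $\exp(-2A^2/(J-1))$. Hence

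$$\mathbb P(D_{j-1}>H)\le\frac2A\exp\Big(-\frac{2A^2}{J-1}\Big)\le\frac{2A}\Gamma.$$

For the last inequality, $A^2=\Gamma$ if $n=\Gamma$. If $n=J-1$, the exponential is at most $n/\Gamma\le A^2/\Gamma$. The relative saving is therefore at most $5A/\Gamma$. Together with Step 2 and $K=\min\{n,A\}$, this proves the upper bound.

*Step 4 (lower bound in (a)).* Truck instances with $a_t=h$ and $h/b$ small realise $\alpha_t=0$ with any $p_t\in(0,1)$ and $\beta_t>0$, by choice of $\pi_t$ and the demand scale. By (A1), the values are continuous in $(p_t,\beta_t)$. So $p_t=1$ may also be used when bounding the supremum.

Let the first block have $\Gamma$ months with $p_t=\beta_t=1$. Add $n'\le n$ one-month blocks with $p_t=1/2$ and $\beta_t=\rho\ge1$. Let $S\sim\mathrm{Bin}(n',1/2)$ and $P_i=\mathbb P(S\ge i)$. By (A3), $v_i^2=\rho P_i$. Since $n'\le\Gamma$,

$$V^{\rm st}(\Gamma)=\Gamma+(\rho-1)\frac{n'}2,\qquad V_1(\Gamma)=\Gamma+\sum_{i\ge1}(\rho P_i-1)^+.$$

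As $\sum_{i\ge1}P_i=n'/2$, the saving is

$$V^{\rm st}(\Gamma)-V_1(\Gamma)=\sum_{i\ge1}\big[\min\{\rho P_i,1\}-P_i\big].\tag{A10}$$

All terms are non-negative. The choice $n'=1$, $\rho=2$ gives $\sigma(\Gamma,J)\ge1/(3\Gamma)$.

Next take

$$q=\min\{n,\,1+\lfloor\log_{11}(\Gamma/n)\rfloor\},\qquad m=\lfloor n/q\rfloor,\qquad n'=qm,\qquad\rho=11^q.$$

Then $\rho\le11\Gamma/n$, so $V^{\rm st}(\Gamma)\le6.5\,\Gamma$. A sum $\Xi$ of $m$ independent fair signs has $\mathbb E\Xi^2=m$ and $\mathbb E\Xi^4\le3m^2$. The Paley–Zygmund inequality and symmetry give

$$\mathbb P(\Xi\ge\sqrt m/2)\ge\tfrac12\cdot\big(\tfrac34\big)^2\cdot\tfrac13>\tfrac1{11}.$$

Splitting the $n'$ trials into $q$ groups shows that $\mathbb P(S\ge n'/2+x)\ge1/\rho$ for $x=q\sqrt m/4$. Each integer $i\in(n'/2,\,n'/2+x]$ therefore has $1/\rho\le P_i\le1/2$ and contributes at least $1/2$ to (A10). There are at least $\lfloor x\rfloor$ such integers. Combining the two instances,

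$$\sigma(\Gamma,J)\ge\frac{\max\{1,\lfloor x\rfloor\}}{13\Gamma}\ge\frac{x}{26\Gamma}.$$

Finally, $m\ge n/(2q)$ and $q\ge\frac14\min\{n,\ln(e\Gamma/n)\}$. Hence $x\ge K/(4\sqrt8)$, and $\sigma(\Gamma,J)\ge K/(300\,\Gamma)$.

*Step 5 (part (b)).* A finer calendar admits more policies, so monthly blocks give the smallest premium. For monthly blocks and integer $g\ge1$, $M_t$ has mass at most $g$ strictly above $v_g^{t+1}$. It has mass at least $g$ at or above $v_g^{t+1}$, unless $v_g^{t+1}=0$. Hence $\lambda=v_g^{t+1}$ lies in $[Q_t(g),Q_t(g-)]$. Substituting this price in (A1) gives, with $\xi_t\sim\nu_t$,

$$V_t(g)=V_{t+1}(g)+\psi_t(v_g^{t+1})=\mathbb E\max\{V_{t+1}(g),\ \xi_t+V_{t+1}(g-1)\}.$$

With $V_t(0)=0$, this is the Bellman equation of the selection problem in Section 2.3. By Step 1, $V^{\rm st}(\Gamma)$ is its ex-ante value. Therefore $V_1(\Gamma)\ge\gamma_\Gamma^*V^{\rm st}(\Gamma)$.

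Conversely, take any selection instance and an optimal ex-ante rule, which accepts $\xi_t$ on an event $E_t$. These events can be taken to be independent across $t$. Replace $\xi_t$ by $\mathbb E[\xi_t\mid E_t]\,\mathbf 1_{E_t}$, and discard rewards that are almost surely zero.

The ex-ante value does not fall. The online value does not rise, because any policy for the new instance can be simulated in the old one with the same expected reward. By Step 4, the new instance is a limit of truck instances. The constant $\gamma_\Gamma^*$ is therefore best possible. □
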